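\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SR}{{\sf SR}}
\newcommand{\AR}{{\sf AR}}
\newcommand{\Gap}{{\sf Gap}}
\newcommand{\tol}{{\sf tol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Padv}{\mathcal{P}^{\rm adv}}
\newcommand{\Pls}{\mathcal{P}^{\rm ls}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Adversarial Training in Linear Regression:\\ A $\pi/2$ Law for Every Covariance and Every Attack Norm}
\author{Claude}
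\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javanmard, Soltanolkotabi and Hassani showed that, for isotropic Gaussian features and Euclidean attacks, adversarial training reaches the best tradeoff between standard and adversarial risk among linear predictors as the number of samples per parameter tends to infinity. We determine what it achieves with finitely many samples, for every Gaussian covariance, attack norm and signal. Adversarial training on $n$ samples follows the learning curve of penalized least squares (the regression form of TRADES) at $\kappa n$ samples, where $\kappa$ is explicit. For Gaussian noise, $2/\pi\le\kappa\le1$. So penalized least squares matches the whole tradeoff curve of adversarial training, against attacks of every strength, and adversarial training needs at most $\pi/2$ times as much data to catch up. For symmetric log-concave noise, $1/3\le\kappa\le2$. All four constants are sharp. The results are non-asymptotic and place no condition on the dimension. They control the distance to the Pareto frontier in relative terms, down to order $\log n/n$.
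\end{abstract}

{\bf keywords.} Adversarial Training, TRADES, Relative Efficiency, Gaussian Processes, Linear Regression

\section{Introduction}

Two methods are commonly used to make a model robust to small perturbations of its input. Adversarial training \cite{MMS18} replaces each training loss by its worst value over a ball around the input. TRADES \cite{ZYJ19} keeps the clean loss and penalizes the variation of the model over that ball. Each has a parameter that exchanges accuracy on clean inputs for accuracy under attack, so each produces a tradeoff curve.

Javanmard, Soltanolkotabi and Hassani \cite{JSH20} asked what adversarial training contributes to this tradeoff, and how the answer depends on the amount and quality of the data. For linear regression with isotropic Gaussian features and Euclidean attacks, they expressed its limiting risks through a saddle point problem in five variables. They proved that its curve converges to the Pareto frontier of linear predictors as the number of samples per parameter grows. They also found that it can lower the standard risk when samples are scarce.

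These properties do not single out adversarial training, since ridge regression has them too. The distinction has to be made at a finite sample size:
\begin{quote}
\textit{Does the inner maximization extract anything from the data that a penalty does not? How many samples does it gain or waste? Does the answer depend on the covariance, the attack norm or the degree of overparametrization?}
\end{quote}
We answer these questions for linear regression with Gaussian features.
\medskip

\noindent\textbf{Contributions.} The setting is described in Section~\ref{sec:form}.
\begin{itemize}
\item We prove that both methods are governed by one learning curve. Adversarial training on $n$ samples sits at the point $\kappa n$ of that curve, for an explicit efficiency $\kappa$. Solutions with the same norm and risk also agree in any prescribed Lipschitz statistic (Section~\ref{sec:equiv}).
\item We show that $2/\pi\le\kappa\le1$ for Gaussian noise and $1/3\le\kappa\le2$ for symmetric log-concave noise, whatever the covariance, norm, signal and dimension. This orders the entire tradeoff curves (Section~\ref{sec:curves}). It also shows that double descent in the tradeoff curve cannot extend over more than a fixed factor in the sample size.
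\item In the model of \cite{JSH20} we find the exact rate at which both methods approach the frontier, and deduce that the four constants are sharp. For Gaussian noise, no algorithm that has to learn the covariance beats penalized least squares in this regime. There $\pi/2$ is the worst-case price of adversarial training relative to the best possible algorithm (Section~\ref{sec:sharp}).
\end{itemize}

\section{Problem formulation}\label{sec:form}

\begin{definition}[Regression setting]
The pairs $(x_i,y_i)$, $i\ge1$, are i.i.d.\ with
\[
y_i=\ip{x_i}{\theta_0}+w_i,\qquad x_i\sim{\sf N}(0,\Sigma),
\]
where $\theta_0\in\R^p$ and $\Sigma\succ0$ are arbitrary. The noise $w_i$ is independent of $x_i$ and has a symmetric log-concave density with variance $\sigma^2>0$. Attacks are measured in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We put $V=\|\Sigma^{1/2}\theta_0\|_2$ and $S^2=\E y_1^2=\sigma^2+V^2$.
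\end{definition}

\noindent{\bf Standard and adversarial risk.} Let $\alpha(\theta)=\|\Sigma^{1/2}(\theta_0-\theta)\|_2$ and $s(\alpha)=\sqrt{\sigma^2+\alpha^2}$. The test residual of $\theta$ has the law of $Z_\alpha=w_1+\alpha g$ at $\alpha=\alpha(\theta)$, with $g\sim{\sf N}(0,1)$ independent of $w_1$. This law is symmetric and log-concave. The two risks are
\begin{align*}
\SR(\theta)&=\E(y-\ip x\theta)^2=s(\alpha)^2,\\
\AR_\eps(\theta)&=\E\max_{\|\delta\|\le\eps}(y-\ip{x+\delta}\theta)^2=\E\big(|Z_\alpha|+\eps\|\theta\|_*\big)^2 .
\end{align*}
Write $f_Z$ for the density of $Z$. Since $\frac{d}{d\alpha}\E|Z_\alpha|=2\alpha f_{Z_\alpha}(0)$, the adversarial risk at every radius is an increasing function of the pair $(\SR(\theta),\|\theta\|_*)$.
\medskip

\noindent{\bf Distance to the frontier.} It follows that, for any test radius, a Pareto optimal linear predictor minimizes $\SR$ over a ball of $\|\cdot\|_*$. We measure the shortfall of $\theta$ by
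\[
\Gap(\theta)=\SR(\theta)-\min\{\SR(\theta'):\|\theta'\|_*\le\|\theta\|_*\}.
\]

\noindent{\bf The two algorithms.} On the first $n$ samples, adversarial training with radius $\eps>0$ minimizes
\begin{equation}\label{eq:AT}
\frac1n\sum_{i=1}^n\max_{\|\delta\|\le\eps}(y_i-\ip{x_i+\delta}\theta)^2=\frac1n\sum_{i=1}^n\big(|y_i-\ip{x_i}\theta|+\eps\|\theta\|_*\big)^2 .
\end{equation}
The regression form of TRADES adds to the clean loss a multiple of the largest squared change of the prediction under attack. For linear predictors this is penalized least squares,
\begin{equation}\label{eq:LS}
\frac1n\sum_{i=1}^n(y_i-\ip{x_i}\theta)^2+\lambda\|\theta\|_*^2,\qquad\lambda>0 .
\end{equation}
It traces the ridge path for $\ell_2$ attacks and the Lasso path for $\ell_\infty$ attacks.

The \emph{path} $\Padv_n$ is the set of all minimizers of \eqref{eq:AT} over all $\eps>0$. The path $\Pls_n$ is defined in the same way from \eqref{eq:LS}. To both we add the endpoints: the zero vector, and a least squares solution $\theta^{\rm LS}$ of minimum dual norm.
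\medskip

\noindent{\bf Non-asymptotic regime.} Fix $\eta\in(0,1/2)$ and set
\[
L=\log(nS/\sigma),\qquad \tol(\theta)=\eta\,\Gap(\theta)+C_\eta\,\SR(\theta)\,\frac Ln .
\]
Here $C_\eta$ is a sufficiently large constant that depends on $\eta$ alone. We assume $n\ge C_\eta$ and $L\le n^{1/4}$. The second condition only excludes exponentially large signal-to-noise ratios. \emph{With high probability} means with probability at least $1-1/n$, simultaneously for all sample sizes in $[n/10,10n]$ and all points of the paths. In particular, $\eps$ and $\lambda$ may be chosen from the data.

\section{Main Results}

Section~\ref{sec:equiv} compares single solutions of the two algorithms. Section~\ref{sec:curves} compares their tradeoff curves. Section~\ref{sec:sharp} shows that the constants cannot be improved.

\subsection{The effective sample size of adversarial training}\label{sec:equiv}

\noindent{\bf A common learning curve.} For $\rho\ge0$ let $K_\rho=\{\Sigma^{1/2}(\theta_0-\theta):\|\theta\|_*\le\rho\}$ and $a(\rho)=\min_{v\in K_\rho}\|v\|_2$. For $\alpha\ge a(\rho)$ and $h\sim{\sf N}(0,I_p)$, let
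\[
\omega_\rho(\alpha)=\E\max\{\ip hv: v\in K_\rho,\ \|v\|_2\le\alpha\}.
\]
This function is continuous, bounded, nondecreasing and concave. For real $m>0$ define
\begin{equation}\label{eq:Gamma}
\alpha_\rho(m)=\arg\max_{\alpha\ge a(\rho)}\big\{\omega_\rho(\alpha)-\sqrt m\,s(\alpha)\big\},\qquad \Gamma_\rho(m)=\alpha_\rho(m)^2-a(\rho)^2 .
\end{equation}
The objective is strictly concave, so the maximizer is unique. Adding the optimality inequalities for two values of $m$ shows that $\Gamma_\rho$ is nonincreasing.
\medskip

\noindent{\bf The efficiency.} For a symmetric log-concave variable $Z$, and for $c\ge0$ and $b\in[0,\infty]$, put
\begin{align}
\psi_{c,b}(z)&=z+\sgn(z)\min\{|z|/b,\,c\},\qquad H_Z(b)=\E\max\Big\{\frac{|Z|+c}{1+b},\,c\Big\}^2,\nonumber\\
\kappa(Z,c,b)&=\frac{\E Z^2\,\big(\E\psi'_{c,b}(Z)\big)^2}{\E\psi_{c,b}(Z)^2},\qquad \E\psi'_{c,b}(Z)=1+\frac{\Prob(|Z|\le bc)}b .\label{eq:kappa}
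\end{align}
The endpoint values are limits. Thus $\psi_{c,\infty}(z)=z$, while $\psi_{c,0}(z)=z+c\sgn z$ and $\E\psi_{c,0}'(Z)=1+2cf_Z(0)$.

Let $\hth$ minimize \eqref{eq:AT}, with optimal value $\ell$. Let $Z$ be its test residual and $c=\eps\|\hth\|_*$. The function $H_Z$ decreases from $\AR_\eps(\hth)$ to $c^2$, and $\ell\ge c^2$. Let $b$ be the smallest solution of
\begin{equation}\label{eq:b}
H_Z(b)=\min\{\ell,H_Z(0)\},
\end{equation}
so that $b$ measures how far the adversarial training loss falls below the adversarial test loss. The \emph{efficiency} of $\hth$ is $\kappa(\hth)=\kappa(Z,c,b)$. For penalized least squares and for the endpoints we take $c=0$, which gives $\kappa(\hth)=1$.

\begin{theorem}\label{thm:equiv}
With high probability, every nonzero $\hth\in\Padv_k\cup\Pls_k$ with $\SR(\hth)\le nS^2$ satisfies
\[
\Gamma_\rho\big((1+\eta)\kappa k\big)-\tol(\hth)\ \le\ \Gap(\hth)\ \le\ \Gamma_\rho\big((1-\eta)\kappa k\big)+\tol(\hth),
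\]
where $\rho=\|\hth\|_*$ and $\kappa=\kappa(\hth)$.
\end{theorem}

The proof is in Section~\ref{sec:pfequiv}. The covariance, the norm and the signal enter through $\Gamma_\rho$, which is the same for both algorithms. The statement is informative whenever $\Gap\gg\SR\cdot L/n$. It therefore covers proportional, sparse and nonparametric regimes, as well as $\log n\ll p\ll n$. The next lemma, proved in Appendix~\ref{app:range}, confines the efficiency to a universal interval.

\begin{lemma}\label{lem:range}
We always have $\kappa_{\min}\le\kappa(Z,c,b)\le\kappa_{\max}$, where
\[
(\kappa_{\min},\kappa_{\max})=\begin{cases}(2/\pi,\,1)&\text{if $Z$ is Gaussian},\\ (1/3,\,2)&\text{for general symmetric log-concave $Z$}.\end{cases}
\]
If $Z$ is Gaussian, $c>0$ and $b<\infty$, then $\kappa(Z,c,b)<1$.
\end{lemma}

So under Gaussian noise, every nonzero minimizer of \eqref{eq:AT} that does not interpolate has efficiency below one. One might hope that it gains something that the two risks do not record. The following result limits that possibility.

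\begin{theorem}\label{thm:stat}
Fix $\varphi:\R^p\to\R$ with $|\varphi(\theta)-\varphi(\theta')|\le\|\Sigma^{1/2}(\theta-\theta')\|_2$. With high probability the following holds. Let $\theta_1,\theta_2$ lie on paths of either algorithm, at possibly different sample sizes, with $\|\theta_1\|_*=\|\theta_2\|_*$ and $\SR(\theta_1)\le\SR(\theta_2)\le nS^2$. Then, for an absolute constant $C$,
\[
|\varphi(\theta_1)-\varphi(\theta_2)|^2\le C\big(\SR(\theta_2)-\SR(\theta_1)\big)+\tol(\theta_2).
\]
\end{theorem}

For arbitrary vectors with equal norms and risks, the left side can be of order $\Gap$. The proof is in Section~\ref{sec:pfstat}.

\subsection{Comparison of the tradeoff curves}\label{sec:curves}

Say that $\theta_2$ \emph{matches} $\theta_1$ if
\[
\|\theta_2\|_*\le\|\theta_1\|_*\qquad\text{and}\qquad\SR(\theta_2)\le\SR(\theta_1)+\tol(\theta_1).
\]
Up to this tolerance in $\SR$, the vector $\theta_2$ is then at least as good as $\theta_1$ on clean inputs and under attacks of every radius. Write $\mathcal P\succeq\mathcal P'$ if every point of $\mathcal P'$ is matched by a point of $\mathcal P$.

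\begin{theorem}\label{thm:curves}
Let $(\kappa_{\min},\kappa_{\max})$ be $(2/\pi,1)$ for Gaussian noise and $(1/3,2)$ otherwise. With high probability:
\begin{itemize}
\item[(a)] $\Pls_k\succeq\Padv_n$ whenever $k\ge(1+\eta)\kappa_{\max}\,n$.
\item[(b)] $\Padv_k\succeq\Pls_n$ whenever $k\ge(1+\eta)\,n/\kappa_{\min}$.
\item[(c)] $\Pls_k\succeq\Pls_n$ whenever $k\ge(1+\eta)n$, and $\Padv_k\succeq\Padv_n$ whenever $k\ge(1+\eta)\,n\,\kappa_{\max}/\kappa_{\min}$.
\item[(d)] For Gaussian noise, each $\hth\in\Padv_n$ is matched by a point of $\Pls_k$ whenever $k\ge(1+\eta)\kappa(\hth)\,n$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pfcurves}. For Gaussian noise, parts (a) and (b) place the curve of adversarial training between those of penalized least squares at $2n/\pi$ and at $n$ samples. The gains in standard risk found in \cite{JSH20} are therefore accounted for by the penalty. By (d), they can be had after discarding almost a fraction $1-\kappa$ of the data.

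At a fixed radius, the risk of adversarial training can increase with $n$ \cite[Section 3.4]{JSH20}. Part (c) shows that, once the radius is retuned, 58\% more data never makes the curve worse by more than the tolerance under Gaussian noise.

\subsection{Sharpness and the role of the noise}\label{sec:sharp}

We return to Euclidean attacks and nearly isotropic features, where \cite{JSH20} proved convergence to the frontier. The next theorem gives the rate, with its constant.

\begin{theorem}\label{thm:sharp}
Let the attack norm be Euclidean, and let $n\to\infty$ with $p/n\to0$ and $p/\log n\to\infty$. Assume that $\|\Sigma-I\|_{\rm op}\to0$, that the law of $w_1/\sigma$ is fixed, and that $V,\sigma$ converge to positive limits, denoted by the same letters. Fix $\rho\in(0,V)$. Put $Z=Z_{V-\rho}$ and $s^2=\E Z^2$, let $c$ be the positive root of
\begin{equation}\label{eq:c}
c\,(\E|Z|+c)=\rho(V-\rho)\big(1+2cf_Z(0)\big),
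\end{equation}
and let $\kappa_\infty=s^2(1+2cf_Z(0))^2/\E(|Z|+c)^2$. Consider estimators with $\|\hth\|_2\to\rho$ in probability.
\begin{itemize}
\item[(a)] In probability,
\[
\frac np\,\Gap(\hth)\to\frac{\rho s^2}{V}\quad\text{if }\hth\in\Pls_n,\qquad\quad \frac np\,\Gap(\hth)\to\frac1{\kappa_\infty}\cdot\frac{\rho s^2}{V}\quad\text{if }\hth\in\Padv_n .
\]
\item[(b)] For Gaussian noise there are priors on $(\Sigma,\theta_0,\sigma)$, satisfying the assumptions in probability, under which every such estimator based on the $n$ samples has $\frac np\Gap(\hth)\ge\rho s^2/V-o_{\Prob}(1)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pfsharp}. It shows that $c$ is the limit of $\eps\|\hth\|_2$. For Gaussian noise, the fraction of the data that adversarial training wastes is thus
\[
1-\kappa_\infty=\Big(1-\frac2\pi\Big)\lim\frac{\eps^2\|\hth\|_2^2}{\AR_\eps(\hth)} .
\]

Now keep $\sigma$ and $V-\rho$ fixed and let $V\to\infty$. Then $c\to\infty$ and $\kappa_\infty\to4s^2f_Z(0)^2$. This equals $2/\pi$ for Gaussian noise. As $V-\rho\to0$, it tends to $1/3$ for uniform noise and to $2$ for Laplace noise. If instead $V$ is fixed and $\rho\to V$, then $c\to0$ and $\kappa_\infty\to1$.

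These limits show that the four constants in Theorem~\ref{thm:curves}(a),(b) are sharp. Indeed, let $\theta_1$ be a path point of norm $\rho$ on $n$ samples, and let a path point $\theta_2$ on $k$ samples match it. Then $\|\theta_2\|_2\to\rho$ and $\Gap(\theta_2)\le(1+\eta+o(1))\Gap(\theta_1)$. By part (a), their limiting efficiencies must satisfy $\kappa_2k\ge\kappa_1n/(1+\eta+o(1))$. So the shape of the noise decides whether the inner maximization helps. Under Laplace noise it can be worth doubling the data.

\section{Further Related Work}

Exact asymptotics for adversarial training began with \cite{JSH20} and were extended to classification \cite{JS22} and to random features \cite{HJ24}. General covariances were treated at the level of rates in \cite{XZC21}, and sparse models in \cite{XH24}. Dohmatob and Scetbon \cite{DS23} determined the population tradeoff of linear predictors for general norms, up to constants. Peng \cite{Pen26} compares adversarial training and TRADES through minimax rates in nonparametric regression. The effect studied here is a constant factor in the sample size, which rates do not detect.

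The closest work on the link with regularization is that of Ribeiro et al.\ \cite{RZBS23}. They show that adversarial training coincides with minimum norm interpolation, ridge regression or the Lasso under conditions on the radius and the data. See \cite{SVR26} for Wasserstein adversaries. Sabelli \cite{Sab26} relates the dynamics of stochastic gradient descent for $\ell_2$ adversarial training to those of ridge regression with an adaptive step size and penalty. We are not aware of an earlier sharp comparison of the two tradeoff curves at finite sample size.

Several of our ingredients are borrowed. The ratio $\E\psi^2/(\E\psi')^2$, with an effective score $\psi$ and a noise inflated by a Gaussian term, is central to high-dimensional M-estimation \cite{BBEY13,DM16,TAH18}. The optimality of least squares among unpenalized convex M-estimators under Gaussian noise is in \cite{BBEY13}. The numbers $2/\pi$, $1/3$ and $2$ are classical efficiencies of the median relative to the mean \cite{HL56}. Formula \eqref{eq:Gamma} is a random design counterpart of Chatterjee's formula \cite{Cha14}. Han \cite{Han23} obtained the risk of constrained least squares with small relative error when the constraint set contains the truth. We need the case where it does not, uniformly over constraints and losses chosen by the data. Sample monotonicity of tuned ridge regression is studied in \cite{NVKM21,PD23}.

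Our results concern Gaussian features and linear predictors. We claim optimality among all algorithms only in the regime of Theorem~\ref{thm:sharp}.

\section{Sketch and roadmap of the proof}

\noindent\textbf{Step I: A minimum norm problem (Section~\ref{sec:step1}).} Each algorithm returns a vector of least dual norm among those whose residual lies in a convex body $\cB\subset\R^n$. For least squares $\cB$ is a ball. For adversarial training it is an intersection of $2^n$ balls, and its normals have the form $\psi_{c,b}(z)$.
\medskip

\noindent\textbf{Step II: The distance to the body (Section~\ref{sec:step2}).} Let $D(\alpha)$ be the signed distance to $\cB$ from the residual of a fixed vector with error $\alpha$. Gaussian integration by parts shows that $D$ grows at rate $\sqrt{n\kappa}$ as a function of $s(\alpha)$. For a ball the rate is $\sqrt n$.
\medskip

\noindent\textbf{Step III: A localized Gaussian comparison (Section~\ref{sec:step3}).} Optimizing over the vectors of error $\alpha$ in $K_\rho$ shortens that distance by $\omega_\rho(\alpha)$. Hence $\omega_\rho$ lies below $D$ and touches it at the error of the estimator. We condition on the design in the direction of the population optimum before applying Gordon's inequality. This makes the fluctuations proportional to $\sqrt{\Gap}$ instead of $\sqrt{\SR}$.
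\medskip

\noindent\textbf{Step IV: Completing the proofs (Section~\ref{sec:step4}).} At the point of contact, $\omega_\rho$ has slope $\sqrt{n\kappa}$ in the variable $s$. This is the optimality condition of \eqref{eq:Gamma} at $m=\kappa n$.

\section{Proofs}

\subsection{Notations}

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, except in Section~\ref{sec:pfsharp}. Through Proposition~\ref{prop:core} we treat one sample size and call it $n$. This changes $L$ by a bounded amount. The exceptional events have probability at most $2n^{-3}$, which permits a union bound over sample sizes.

Let $X$ have rows $x_i$ and put $G=X\Sigma^{-1/2}$, a standard Gaussian matrix. The residual of $\theta$ is $y-X\theta=w+Gv$, where $v=\Sigma^{1/2}(\theta_0-\theta)$. We regard $\varphi$ as a $1$-Lipschitz function of $v$, and take $\varphi=0$ outside Theorem~\ref{thm:stat}. The Gaussian width of a compact set $T$ is $\omega(T)=\E\max_{v\in T}\ip hv$. The signed distance to a compact convex set $\cB$ is
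\[
F_\cB(z)=\max_{\|\nu\|_2=1}\Big\{\ip\nu z-\max_{r\in\cB}\ip\nu r\Big\}.
\]
It is convex and $1$-Lipschitz. It equals $\dist(z,\cB)$ outside $\cB$ and $-\dist(z,\cB^c)$ inside. We set
\[
\xi=\sigma/n,\qquad A=nS,\qquad \Lambda_\rho(\alpha)=\sqrt{\alpha^2-a(\rho)^2+s(\alpha)^2/n}\,.
\]
Increasing $\alpha$ by $\xi$ increases $\alpha^2$ by at most $2s(\alpha)^2/n$, so it changes $\Lambda_\rho$ by a bounded factor.

Let $v_\rho$ be the point of $K_\rho$ nearest the origin. By convexity,
\begin{equation}\label{eq:proj}
\|v-v_\rho\|_2^2\le\|v\|_2^2-a(\rho)^2\qquad(v\in K_\rho).
\end{equation}
In particular $\|v_{\rho'}-v_\rho\|_2^2\le|a(\rho')^2-a(\rho)^2|$. So the curve $\{v_\rho\}$ has a $\xi$-net of at most $V^2/\xi^2+2$ points that includes $v_0$. Let $\mathcal D$ be the set of their unit directions, with an arbitrary direction for the zero vector. For each $\rho$ there is $e_\rho\in\mathcal D$ with $\|v_\rho-a(\rho)e_\rho\|_2\le2\xi$. By \eqref{eq:proj},
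\begin{equation}\label{eq:local}
\|v-\alpha e_\rho\|_2\le2\sqrt{\alpha^2-a(\rho)^2}+2\xi\le4\Lambda_\rho(\alpha)\qquad(v\in K_\rho,\ \|v\|_2\le\alpha).
\end{equation}

\subsection{Reformulation as a minimum norm problem}\label{sec:step1}

For $c\ge0$ and $\ell\ge c^2$ let $\cB_{c,\ell}=\{r\in\R^n:\frac1n\sum_i(|r_i|+c)^2\le\ell\}$.

\begin{definition}
Let $\rho>0$ and $c\ge0$. A vector $\hth$ with residual $\widehat r$ is \emph{$\rho$-feasible} if $\|\hth\|_*\le\rho$ and $\|\widehat r\|_2\le\|y\|_2$. Its \emph{body} is $\cB=\cB_{c,\ell}$ with $\ell=\frac1n\sum_i(|\widehat r_i|+c)^2$. It is \emph{$(c,\rho)$-critical} if, in addition, no $\theta$ with $\|\theta\|_*<\rho$ has its residual in $\chi\cB$ for any $\chi\in[0,1)$.
\end{definition}

\begin{lemma}\label{lem:crit}
(a) Every nonzero point $\hth$ of either path is $(c,\|\hth\|_*)$-critical, with $c$ as in Section~\ref{sec:equiv}.
(b) Let $\rho>0$, and suppose that no $\theta$ with $\|\theta\|_*<\rho$ interpolates the data. Then each path contains a $(c,\rho)$-critical point for some $c$.
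\end{lemma}

\begin{proof}
(a) Comparison with $\theta=0$ gives $\|\widehat r\|_2\le\|y\|_2$. A vector with smaller dual norm and residual in $\cB$ would have a strictly smaller value of \eqref{eq:AT} or \eqref{eq:LS}. For $\theta^{\rm LS}$, it would be a least squares solution of smaller norm.

(b) If $\rho\ge\|\theta^{\rm LS}\|_*$, then $\theta^{\rm LS}$ is $(0,\rho)$-critical. Otherwise, by (a), it suffices to find a point of norm $\rho$ on the path. For each $\eps>0$ the minimizers of \eqref{eq:AT} form a compact convex set, so their norms form a compact interval. This interval is locally bounded in $\eps$ and has a closed graph. The union of these intervals is therefore connected. As $\eps\to\infty$ the norms tend to zero. As $\eps\to0$ every limit point of minimizers solves least squares, so the limit inferior of the norms is at least $\|\theta^{\rm LS}\|_*$. Hence the value $\rho$ is attained. The argument for \eqref{eq:LS} is the same.
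\end{proof}

Put $r_b(z)=\sgn(z)(|z|-bc)_+/(1+b)$ and $r_\inf=0$. Then
\begin{equation}\label{eq:rb}
H_Z(b)=\E(|r_b(Z)|+c)^2,\qquad z-r_b(z)=\frac b{1+b}\,\psi_{c,b}(z).
\end{equation}
For $z\in\R^n$ we write $H_z$ for the same function with the empirical law of the coordinates. We apply $\psi_{c,b}$ coordinatewise, with $\psi_{c,0}(0)=c$.

\begin{lemma}\label{lem:normal}
For $\cB=\cB_{c,\ell}$ and $z\ne0$, there is $b\in[0,\infty]$ with $H_z(b)=\min\{\ell,H_z(0)\}$ such that $\psi_{c,b}(z)/\|\psi_{c,b}(z)\|_2$ is a subgradient of $F_\cB$ at $z$.
\end{lemma}

\begin{proof}
If $\ell=c^2$, then $\cB=\{0\}$ and we take $b=\infty$. If $\ell>c^2$ and $z\notin\cB$, the optimality conditions show that the projection of $z$ is $r_b(z)$, for a multiplier $b>0$ with $H_z(b)=\ell$. Then \eqref{eq:rb} applies. Finally, $\cB$ is the intersection of the balls $\|r+c\varsigma\|_2\le\sqrt{n\ell}$ over $\varsigma\in\{\pm1\}^n$. So $F_\cB(z')\ge\|z'+c\varsigma\|_2-\sqrt{n\ell}$ for all $z'$ and $\varsigma$. If $z\in\cB$, equality holds at $z'=z$ and $\varsigma=\sgn z$. This gives the claim with $b=0$.
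\end{proof}

\subsection{The slope of the distance function}\label{sec:step2}

\begin{lemma}\label{lem:slope}
With probability at least $1-n^{-3}$, the following holds for all $e\in\mathcal D$ and all $\cB=\cB_{c,\ell}$. We have $\|y\|_2\le2\sqrt nS$, $\|Ge\|_2\le2\sqrt n$, and $\|w+\alpha Ge\|_2=(\sqrt n+O(\sqrt L))s(\alpha)$ for all $\alpha\ge0$. Let $D(\alpha)=F_\cB(w+\alpha Ge)$. Let $b_\alpha$ be given by Lemma~\ref{lem:normal} at $z=w+\alpha Ge$, and put $\kappa_\alpha=\kappa(Z_\alpha,c,b_\alpha)$. Then
\begin{gather}
D'(\alpha)=\sqrt{n\kappa_\alpha}\,s'(\alpha)+O(\sqrt L)\quad\text{for almost every }\alpha,\label{eq:slope}\\
\big|H_{Z_\alpha}(b_\alpha)-\min\{\ell,H_{Z_\alpha}(0)\}\big|\le C\sqrt{L/n}\;s(\alpha)\,(s(\alpha)+c).\label{eq:level}
\end{gather}
If the noise is Gaussian, then also
\begin{equation}\label{eq:Dbound}
D(\alpha)\le\big(\sqrt{n\kappa_\alpha}+C\sqrt L\big)\,s(\alpha).
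\end{equation}
\end{lemma}

\begin{proof}
Write $s=s(\alpha)$ and $\bar\psi=\psi_{c,b}/\psi_{c,b}(s)$. The function $\psi_{c,b}$ is odd away from zero, and increasing and concave on $(0,\infty)$. Hence $\min\{|z|/s,1\}\le|\bar\psi(z)|\le\max\{|z|/s,1\}$. Log-concavity gives $\E Z_\alpha^4\le Cs^4$, so $1/C\le\E\bar\psi(Z_\alpha)^2\le2$.

With $z=w_1+\alpha g$, consider the following functions of $(w_1,g)$, indexed by $(\alpha,c,b)$:
\[
g^2,\qquad g\bar\psi(z),\qquad \bar\psi(z)^2,\qquad \frac{z\bar\psi(z)}s,\qquad \frac{r_b(z)^2+2c|r_b(z)|}{s(s+c)} .
\]
They form a semialgebraic family of bounded complexity, hence a VC-subgraph class of bounded index \cite{GJ95}. The envelope $C(1+|w_1|/\sigma+|g|)^2$ has bounded Orlicz norm of order $1/2$.

Let $U$ be the largest deviation between empirical and true means over this class, for the sample $(w_i,(Ge)_i)_{i\le n}$. Then $\E U\le C/\sqrt n$ \cite[Theorems 2.6.7 and 2.14.1]{vdVW96}. For such an envelope, Adamczak's inequality \cite[Theorem 4]{Ada08} gives
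\[
U\le2\E U+C\sqrt{u/n}+Cu^2\log^2n/n
\]
with probability at least $1-4e^{-u}$. Take $u=CL$ and recall that $L=O(n^{1/4})$. A union bound gives $U\le C\sqrt{L/n}$ for all $e\in\mathcal D$.

This yields the norm bounds and \eqref{eq:level}. For the bound on $y$, note that $y=w+Gv_0$. By Lemma~\ref{lem:normal}, wherever $D$ is differentiable,
\[
D'(\alpha)=\frac{\ip{Ge}{\bar\psi(w+\alpha Ge)}}{\|\bar\psi(w+\alpha Ge)\|_2}=\sqrt n\,\frac{\E\, g\bar\psi(Z_\alpha)}{(\E\bar\psi(Z_\alpha)^2)^{1/2}}+O(\sqrt L).
\]
Gaussian integration by parts gives $\E\, g\bar\psi(Z_\alpha)=\alpha\,\E\bar\psi'(Z_\alpha)$, and $s'(\alpha)=\alpha/s$. This proves \eqref{eq:slope}.

Since $F_\cB(0)\le0$, any subgradient $\nu$ at $z$ satisfies $F_\cB(z)\le\ip\nu z$. For Gaussian noise $\E Z_\alpha\bar\psi(Z_\alpha)=s^2\E\bar\psi'(Z_\alpha)$, and \eqref{eq:Dbound} follows in the same way.
\end{proof}

The next lemma shows that \eqref{eq:level} determines $\kappa_\alpha$ approximately. Its proof is in Appendix~\ref{app:cont}.

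\begin{lemma}\label{lem:cont}
For each $\eta>0$ there is $\zeta>0$ with the following property. Let $Z,\widetilde Z$ be symmetric log-concave variables with $\E Z^2=1$ and $\E(Z-\widetilde Z)^2\le\zeta^2$. If $|H_Z(b)-H_Z(\widetilde b)|\le\zeta(1+c)$, then $|\kappa(Z,c,b)-\kappa(\widetilde Z,c,\widetilde b)|\le\eta$.
\end{lemma}

\subsection{A localized Gaussian comparison}\label{sec:step3}

We use the Convex Gaussian Minimax Theorem \cite{Gor88}, \cite[Theorem 3]{TOH15}. Let $T,\mathcal U$ be compact and $\Psi$ continuous, and let $G,g,h$ be standard Gaussian. Put
\[
\Phi=\min_{v\in T}\max_{\nu\in\mathcal U}\ \ip\nu{Gv}+\Psi(v,\nu),\qquad \phi=\min_{v\in T}\max_{\nu\in\mathcal U}\ \|v\|_2\ip g\nu-\|\nu\|_2\ip hv+\Psi(v,\nu).
\]
Then $\Prob(\Phi<t)\le2\Prob(\phi\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $\Prob(\Phi>t)\le2\Prob(\phi\ge t)$. The same holds when one coordinate of $v$ enters only through $\Psi$. To see this, multiply that coordinate by a factor in the Gaussian terms and let the factor tend to zero.

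\begin{lemma}\label{lem:gordon}
Fix $w\in\R^n$, a compact convex set $\cB$, a unit vector $e$, numbers $\alpha,r>0$ and $u\ge1$. Let $T$ be a nonempty compact subset of $\{v:\|v\|_2\le\alpha,\ \|v-\alpha e\|_2\le r\}$. Put $\Phi=\min_{v\in T}\dist(w+Gv,\cB)$ and $D=F_\cB(w+\alpha Ge)$. Each of the following holds with probability at least $1-Ce^{-u}$.
\begin{itemize}
\item[(i)] If $\|v\|_2\ge\alpha-r/\sqrt n$ on $T$, then $\Phi\ge D-\omega(T)-Cr\sqrt u$.
\item[(ii)] If $T$ is convex, then $\Phi\le\big(D-\omega(T)+Cr\sqrt u\big)_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $v=\beta e+v_\perp$ with $v_\perp\perp e$, and condition on $g_0=Ge$. We have
\[
\dist(z,\cB)=\max_{\|\nu\|_2\le1}\Big\{\ip\nu z-\max_{r'\in\cB}\ip\nu{r'}\Big\}.
\]
So the comparison theorem applies to the restriction of $G$ to $e^\perp$, with thresholds that may depend on $g_0$. Maximizing over the direction and length of $\nu$ gives
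\[
\phi=\min_{v\in T}\Big(F_\cB\big(w+\beta g_0+\|v_\perp\|_2\,g\big)-\ip h{v_\perp}\Big)_+ .
\]
It suffices to prove both bounds for $\phi$, under the joint law of $(g_0,g,h)$. For (ii), we apply the comparison at thresholds decreasing to the stated one.

The variable $\max_T\ip h{v_\perp}$ is $r$-Lipschitz in $h$, and its mean is within $r$ of $\omega(T)$. So it is within $Cr\sqrt u$ of $\omega(T)$ with probability at least $1-2e^{-u}$.

Next we use the rotation argument of Maurey and Pisier \cite{Pis86}. Let $g_\vartheta=g_0\cos\vartheta+g\sin\vartheta$. Its derivative $\dot g_\vartheta$ is a standard Gaussian vector independent of $g_\vartheta$. For a smooth $1$-Lipschitz function $f$, Jensen's inequality shows that the average $Y$ of $|\ip{\nabla f(g_\vartheta)}{\dot g_\vartheta}|$ over $[0,\vartheta_0]$ satisfies $\E e^{Y^2/4}\le\sqrt2$. Hence
\begin{equation}\label{eq:rot}
\Prob\Big(\sup_{0\le\vartheta\le\vartheta_0}|f(g_\vartheta)-f(g_0)|>2\vartheta_0\sqrt u\Big)\le\sqrt2\,e^{-u}.
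\end{equation}
By approximation this holds for every $1$-Lipschitz $f$. Note that $\beta g_0+\|v_\perp\|_2g=\|v\|_2\,g_\vartheta$, where $\vartheta\in[0,\pi]$ is the angle between $v$ and $e$.

(i) We may assume $\|g_0\|_2+\|g\|_2\le C\sqrt{nu}$. Then replacing $\|v\|_2g_\vartheta$ by $\alpha g_\vartheta$ changes $F_\cB$ by at most $Cr\sqrt u$. On $T$ we have $\alpha\vartheta\le\pi r$. So \eqref{eq:rot} gives $F_\cB(w+\alpha g_\vartheta)\ge D-Cr\sqrt u$ uniformly on $T$.

(ii) Choose $v$ to maximize $\ip h{v_\perp}$, and condition on $h$. Put $\alpha'=\|v\|_2\in[\alpha-r,\alpha]$. Then $\alpha'\vartheta\le\pi r$, so \eqref{eq:rot} gives
\[
F_\cB(w+\alpha'g_\vartheta)\le F_\cB(w+\alpha'g_0)+Cr\sqrt u .
\]
Let $\nu$ be a fixed subgradient of $F_\cB$ at $w$. On $[0,\infty)$, the convex function $t\mapsto F_\cB(w+tg_0)$ has slope at least $\ip\nu{g_0}$. This is at least $-\sqrt{2u}$ with probability at least $1-e^{-u}$. Thus $F_\cB(w+\alpha'g_0)\le D+r\sqrt{2u}$.
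\end{proof}

We now make the lemma uniform and apply it to the estimators.

\begin{propo}\label{prop:touch}
With probability at least $1-2n^{-3}$, the conclusions of Lemma~\ref{lem:slope} hold together with the following. Let $\hth$ be $\rho$-feasible with body $\cB$. Put $D(\alpha)=F_\cB(w+\alpha Ge_\rho)$ and $\bar\alpha=\min\{\alpha(\hth),A\}$. Then there are $\widetilde\alpha\in[\bar\alpha,\bar\alpha+\xi]$ and a nonempty compact set $T\subset K_\rho\cap\{\|v\|_2\le\widetilde\alpha\}$ with
\begin{equation}\label{eq:lower}
\omega_\rho(\widetilde\alpha)\ge\omega(T)\ge D(\widetilde\alpha)-C\sqrt L\,\Lambda_\rho(\widetilde\alpha).
\end{equation}
If $\alpha(\hth)\le A$, then $|\varphi-\varphi(\hth)|\le2\xi$ on $T$. If $\hth$ is $(c,\rho)$-critical, then also
\begin{equation}\label{eq:upper}
\omega_\rho(\alpha)\le D(\alpha)+C\sqrt L\,\Lambda_\rho(\alpha)\qquad\text{for all }\alpha\in[a(\rho),3A].
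\end{equation}
\end{propo}

\begin{proof}
\emph{A net of bodies.} Every $r\in\cB$ has $\|r\|_2\le\|\widehat r\|_2$ or $\|r\|_1\le\|\widehat r\|_1$. So the outer radius $\varrho$ of $\cB$ is at most $\sqrt n\|y\|_2\le2A$. We can write $\cB=\varrho\,\cB^\mu$ with $\mu\in[0,1]$ and
\[
\cB^\mu=\{r:(1-\mu)\|r\|_2^2+\mu\|r\|_1\le1\}.
\]
These sets lie in the unit ball and decrease in $\mu$. Also $\cB^\mu\subset(1+\sqrt n|\mu-\mu'|)\cB^{\mu'}$. Round $\varrho$ strictly down (unless it is zero) and $\mu$ up, on fine grids. This gives a deterministic family of $e^{CL}$ bodies with the following property. For each such $\cB$, some member $\cB'$ is within Hausdorff distance $\xi$ of $\cB$ and satisfies $\cB'\subset\chi\cB$ for some $\chi<1$. In particular $|F_{\cB'}-F_\cB|\le\xi$.

\emph{The union bound.} Fix $\cB'$ in this family and $e\in\mathcal D$. Fix $\alpha,r,\tau,t$ in $\xi\mathbb Z\cap[-nA,nA]$ with $\alpha>0$ and $r\ge\sqrt n\,\xi$. There are $e^{CL}$ choices. For $\rho'\ge0$ consider
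\[
T^{\rm ball}_{\rho'}=\{v\in K_{\rho'}:\|v\|_2\le\alpha\},\qquad T^{\rm shell}_{\rho'}=\{v\in T^{\rm ball}_{\rho'}:\|v\|_2\ge\alpha-\xi,\ |\varphi(v)-\varphi(0)-t|\le\xi\}.
\]
Keep only those sets that are nonempty and lie within distance $r$ of $\alpha e$. Write $\Phi(T)=\min_{v\in T}\dist(w+Gv,\cB')$. We require
\begin{align}
\Phi(T^{\rm shell}_{\rho'})&\ge F_{\cB'}(w+\alpha Ge)-\tau-Cr\sqrt L&&\text{whenever }\omega(T^{\rm shell}_{\rho'})\le\tau,\label{eq:ev1}\\
\Phi(T^{\rm ball}_{\rho'})&\le\big(F_{\cB'}(w+\alpha Ge)-\tau+Cr\sqrt L\big)_+&&\text{whenever }\omega(T^{\rm ball}_{\rho'})\ge\tau.\label{eq:ev2}
\end{align}
The sets are nested in $\rho'$, and the right sides do not depend on $\rho'$. So in each line the failure events are nested, and their union has probability equal to the supremum of their probabilities. Lemma~\ref{lem:gordon} with $u=CL$, applied conditionally on $w$, shows that all the requirements hold with probability at least $1-n^{-3}$.

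Below we take $e=e_\rho$ and, for each grid value $\alpha$, a grid value $r\in[4\Lambda_\rho(\alpha),5\Lambda_\rho(\alpha)]$. By \eqref{eq:local}, all nonempty sets with $\rho'\le\rho$ are then kept. We also have $D(\alpha)\le2\sqrt n\,s(\alpha)$. So the right sides of \eqref{eq:lower} and \eqref{eq:upper} are at most $nA/2$, and the range of $\tau$ is sufficient.

\emph{Proof of \eqref{eq:lower}.} If $\alpha(\hth)\le A$, let $\theta=\hth$. Its residual is within $\xi$ of $\cB'$. Otherwise let $\theta$ be the point of the segment $[0,\hth]$ with $\alpha(\theta)=A$. Its residual has norm at most $\|y\|_2\le2\Lambda_\rho(A)$, and $0\in\cB'$. Let $\widetilde\alpha$ be the smallest positive grid point that is at least $\bar\alpha$. Choose $t$ so that $T=T^{\rm shell}_\rho$ contains the vector $v$ of $\theta$. In both cases $\Phi(T)\le2\Lambda_\rho(\widetilde\alpha)$. If $\omega(T)>nA/2$, there is nothing to prove. Otherwise apply \eqref{eq:ev1} with the first grid value $\tau\ge\omega(T)$.

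\emph{Proof of \eqref{eq:upper}.} The function $\omega_\rho$ is nondecreasing and $D$ is $2\sqrt n$-Lipschitz. So it suffices to treat grid values $\alpha>a(\rho)$. For $\rho'<\rho$ close to $\rho$, the set $T^{\rm ball}_{\rho'}$ is nonempty. Criticality and $\cB'\subset\chi\cB$ give $\Phi(T^{\rm ball}_{\rho'})>0$. By \eqref{eq:ev2}, every grid value $\tau\le\omega_{\rho'}(\alpha)$ satisfies $\tau\le D(\alpha)+C\sqrt L\Lambda_\rho(\alpha)$. This proves \eqref{eq:upper} with $\omega_{\rho'}$ on the left. Finally, $\omega_{\rho'}(\alpha)$ is concave and nondecreasing in $\rho'$, so it tends to $\omega_\rho(\alpha)$ as $\rho'\uparrow\rho$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:step4}

\subsubsection{Proof of Theorem~\ref{thm:equiv}}\label{sec:pfequiv}

By Lemma~\ref{lem:crit}(a), the theorem is a special case of the next statement.

\begin{propo}\label{prop:core}
On the event of Proposition~\ref{prop:touch}, let $\hth$ be $(c,\rho)$-critical. Put $\bar\Delta=\bar\alpha^2-a(\rho)^2$ and $m=n\,\kappa(Z_{\bar\alpha},c,b)$, with $b$ given by \eqref{eq:b} for $Z=Z_{\bar\alpha}$. Then
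\[
\Gamma_\rho((1+\eta)m)-E\le\bar\Delta\le\Gamma_\rho((1-\eta)m)+E,\qquad E=\eta\bar\Delta+C_\eta\,s(\bar\alpha)^2L/n .
\]
\end{propo}

\begin{proof}
Write $\widetilde s=s(\widetilde\alpha)$ and $\widetilde\Delta=\widetilde\alpha^2-a(\rho)^2$. Since $r_b$ is $1$-Lipschitz and vanishes at zero,
\[
|H_{Z_\alpha}(b')-H_{Z_{\bar\alpha}}(b')|\le|\alpha-\bar\alpha|\,\big(s(\alpha)+s(\bar\alpha)+2c\big)\qquad\text{for all }b' .
\]
Together with \eqref{eq:level} and \eqref{eq:b}, this gives, for $|\alpha-\bar\alpha|\le s(\bar\alpha)$,
\[
|H_{Z_{\bar\alpha}}(b_\alpha)-H_{Z_{\bar\alpha}}(b)|\le C\big(s(\bar\alpha)\sqrt{L/n}+|\alpha-\bar\alpha|\big)\big(s(\bar\alpha)+c\big).
\]
Rescale by $s(\bar\alpha)$ and apply Lemma~\ref{lem:cont}, recalling that $m\ge n/3$. We obtain $\zeta=\zeta(\eta)\in(0,\eta)$ such that, for $n\ge C_\eta$,
\begin{equation}\label{eq:close}
\big|\sqrt{n\kappa_\alpha}-\sqrt m\big|\le\tfrac\eta8\sqrt m\qquad\text{whenever }|\alpha^2-\widetilde\alpha^2|\le2\zeta\widetilde s^2 .
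\end{equation}

Let $d=\zeta\widetilde\Delta+M\widetilde s^2L/n$, with $M=M(\eta)$ chosen below. For $n\ge C_\eta$ we have $d\le2\zeta\widetilde s^2$. Define $\alpha_\pm^2=\widetilde\alpha^2\pm d$ and $s_\pm=s(\alpha_\pm)$, using the minus sign only if $d\le\widetilde\Delta$. Then $|\alpha_\pm-\widetilde\alpha|\le\sqrt d$, and $\Lambda_\rho^2\le Cd/\zeta$ at the points $\alpha_\pm$ and $\widetilde\alpha$. Subtract \eqref{eq:lower} from \eqref{eq:upper}, and integrate \eqref{eq:slope} using \eqref{eq:close}:
\[
\omega_\rho(\alpha_\pm)-\omega_\rho(\widetilde\alpha)\le\sqrt m\,(s_\pm-\widetilde s)+\tfrac\eta8\sqrt m\,|s_\pm-\widetilde s|+C\sqrt{Ld/\zeta}.
\]
Now $\sqrt m\,|s_\pm-\widetilde s|\ge\sqrt{n/3}\;d/(3\widetilde s)\ge\sqrt{MLd}/6$. Take $M$ to be a large multiple of $1/(\eta^2\zeta)$. The last term is then less than $\frac\eta8\sqrt m|s_\pm-\widetilde s|$. Since $\sqrt{1+\eta}\ge1+\eta/4$ and $\sqrt{1-\eta}\le1-\eta/4$, we get
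\[
\omega_\rho(\alpha_\pm)-\sqrt{(1\pm\eta)m}\;s_\pm<\omega_\rho(\widetilde\alpha)-\sqrt{(1\pm\eta)m}\;\widetilde s .
\]
By concavity of the objective in \eqref{eq:Gamma},
\begin{equation}\label{eq:argmax}
\alpha_\rho((1+\eta)m)\le\alpha_+,\qquad\alpha_\rho((1-\eta)m)\ge\alpha_- .
\end{equation}
Thus $\Gamma_\rho((1+\eta)m)-d\le\widetilde\Delta\le\Gamma_\rho((1-\eta)m)+d$. The second inequality is trivial if $d>\widetilde\Delta$. It remains to use $0\le\widetilde\Delta-\bar\Delta\le2s(\bar\alpha)^2/n$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stat}}\label{sec:pfstat}

We may assume that the common norm $\rho$ is positive. Apply Proposition~\ref{prop:touch} to each vector at its own sample size. This gives $T_i$, $\widetilde\alpha_i$ and $D_i$, which we number so that $\widetilde\alpha_1\le\widetilde\alpha_2$. Put $\Lambda=\Lambda_\rho(\widetilde\alpha_2)$ and $d=\dist(T_1,T_2)$. Then $|\varphi(\theta_1)-\varphi(\theta_2)|\le d+C\xi$.

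By \eqref{eq:lower} and \eqref{eq:upper}, $\omega(T_i)\ge\omega_\rho(\widetilde\alpha_i)-C\sqrt L\Lambda$. Gaussian width is additive. So the set $(T_1+T_2)/2\subset K_\rho$ has width at least $\omega_\rho(\widetilde\alpha_1)-C\sqrt L\Lambda$. By the parallelogram law, it lies in the ball of radius $\alpha'=(\widetilde\alpha_2^2-d^2/4)^{1/2}$.

Suppose $\alpha'<\widetilde\alpha_1$. Then \eqref{eq:lower} and \eqref{eq:upper} give $D_1(\widetilde\alpha_1)-D_1(\alpha')\le C\sqrt L\Lambda$. By \eqref{eq:slope} and $\kappa_\alpha\ge1/3$, this implies $s(\widetilde\alpha_1)-s(\alpha')\le C\Lambda\sqrt{L/n}$. So in either case
\[
d^2\le4(\widetilde\alpha_2^2-\widetilde\alpha_1^2)+Cs(\widetilde\alpha_1)\Lambda\sqrt{L/n}.
\]
The first term is at most $4(\SR(\theta_2)-\SR(\theta_1))+C\,\SR(\theta_2)/n$. Also $\Lambda^2\le\Gap(\theta_2)+C\,\SR(\theta_2)/n$. The inequality of arithmetic and geometric means completes the proof.\qed

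\subsubsection{Proof of Theorem~\ref{thm:curves}}\label{sec:pfcurves}

Let $\theta_1$ be the point to be matched, computed from $n$ samples, and let $\rho=\|\theta_1\|_*$. If $\rho=0$ or $\SR(\theta_1)\ge S^2$, the zero vector matches it. Assume otherwise, and put $m_1=\kappa(\theta_1)n$. We use Proposition~\ref{prop:core} with $\eta'=\eta/10$.

Suppose first that no $\theta$ with $\|\theta\|_*<\rho$ interpolates the first $k$ samples. By Lemma~\ref{lem:crit}(b), the other path contains a $(c,\rho)$-critical point $\theta_2$. Let $m_2$ and $\bar\Delta_2$ be its quantities in Proposition~\ref{prop:core}. In each of (a)--(d), Lemma~\ref{lem:range} gives $m_2\ge(1+\eta)m_1$. Hence $(1-\eta')m_2\ge(1+\eta')m_1$, and monotonicity of $\Gamma_\rho$ gives
\[
\bar\Delta_2\le\Gap(\theta_1)+\eta'\big(\Gap(\theta_1)+\bar\Delta_2\big)+C_{\eta'}\big(\SR(\theta_1)+\bar\Delta_2\big)L/n .
\]
For $n\ge C_\eta$ this rearranges to $\bar\Delta_2\le\Gap(\theta_1)+\tol(\theta_1)$. The right side is far below $(kS)^2$, so the truncation in the definition of $\bar\alpha$ is inactive. Therefore $\SR(\theta_2)\le\SR(\theta_1)+\tol(\theta_1)$, and $\theta_2$ matches $\theta_1$.

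It remains to exclude such an interpolator. If $k\ge n$, it would interpolate the first $n$ samples, contrary to the criticality of $\theta_1$. This settles (a)--(c).

In case (d), the interpolator is $\rho$-feasible on $k$ samples, with body $\{0\}$. By \eqref{eq:lower} and Lemma~\ref{lem:slope}, some $\alpha$ satisfies
\[
\omega_\rho(\alpha)\ge(\sqrt k-C\sqrt L)\,s(\alpha)\ge\sqrt{m'}\,s(\alpha),\qquad m'=(1+\eta/2)m_1 .
\]
So $\alpha_*=\alpha_\rho(m')$ also satisfies $\omega_\rho(\alpha_*)\ge\sqrt{m'}s(\alpha_*)$. Now let $D$ and $\alpha_+$ refer to $\theta_1$. By \eqref{eq:argmax}, $\alpha_*\le\alpha_+$. By \eqref{eq:slope} and \eqref{eq:Dbound}, $(D/s)'\ge-C\sqrt L/s$ almost everywhere, and $\int_0^{3A}d\alpha/s(\alpha)\le CL$. Using \eqref{eq:upper}, this bound, and then \eqref{eq:Dbound} and \eqref{eq:close}, we find
\[
\sqrt{m'}\le\frac{D(\alpha_*)}{s(\alpha_*)}+C\sqrt L\le\frac{D(\alpha_+)}{s(\alpha_+)}+CL^{3/2}\le\Big(1+\frac{\eta'}8\Big)\sqrt{m_1}+CL^{3/2}.
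\]
Since $L^{3/2}\le n^{3/8}$ and $m_1\ge n/3$, this is impossible for $n\ge C_\eta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pfsharp}

Here constants may depend on $V,\sigma,\rho$. Let $\rho'\to\rho$. The minimizer of $\SR$ on the ball of radius $\rho'$ is $\theta^*=(\Sigma+\lambda I)^{-1}\Sigma\theta_0$, where $1+\lambda\to V/\rho$. For all $\theta$,
\begin{equation}\label{eq:quad}
\SR(\theta)-\SR(\theta^*)=(\theta-\theta^*)^{\sf T}(\Sigma+\lambda I)(\theta-\theta^*)+\lambda\big(\rho'^2-\|\theta\|_2^2\big).
\end{equation}

(a) Let $\Delta\to0$, and consider the part of that ball on which \eqref{eq:quad} is at most $\Delta$. It lies in a ball of radius $(1+o(1))\sqrt{\rho\Delta/V}$. It also contains a $(p-2)$-sphere of radius $(1-o(1))\sqrt{\rho\Delta/V}$. Hence $\omega_{\rho'}(\alpha)=(1+o(1))\sqrt{p\rho\Delta/V}$ at $\alpha^2=a(\rho')^2+\Delta$. For $m\asymp n$ and $\Delta=tp/m$, the objective in \eqref{eq:Gamma} therefore equals a constant plus
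\[
\frac p{\sqrt m}\Big(\sqrt{\rho t/V}-\frac t{2s}+o(1)\Big).
\]
It is unimodal in $t$, and the limit has the unique maximizer $t=\rho s^2/V$. So $\Gamma_{\rho'}(m)\sim\rho s^2p/(Vm)$. Since $L=o(p)$ and $\eta$ is arbitrary, Theorem~\ref{thm:equiv} proves (a) once we know that $\kappa(\hth)\to\kappa_\infty$ for adversarial training.

Because $\|\theta^{\rm LS}\|_2\to V$, the estimator is not an endpoint. Its radius $\eps$ is bounded in probability, since $\eps\|\hth\|_2\le\|y\|_2/\sqrt n$. As $p/n\to0$, the empirical first and second absolute moments of the residual converge uniformly over $\|\theta\|_2\le2V$. So \eqref{eq:AT} is uniformly within $o_\Prob(1)$ of $\AR_\eps$ on this ball.

Pass to a subsequence along which these convergences hold almost surely, and let $\eps_\infty$ be a limit point of the radii. At a given norm $t<V$, the smallest error tends to $V-t$, and $\AR_\eps$ is strictly increasing in the error. Hence $\alpha(\hth)\to V-\rho$, and $\rho$ minimizes $t\mapsto\E(|Z_{V-t}|+\eps_\infty t)^2$ on $(0,V)$. The first order condition is
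\[
(V-\rho)\big(1+2\eps_\infty\rho f_Z(0)\big)=\eps_\infty\big(\E|Z|+\eps_\infty\rho\big).
\]
So $\eps_\infty\rho$ is the unique positive root of \eqref{eq:c}. Finally $\ell-\AR_\eps(\hth)\to0$, and Lemma~\ref{lem:cont} gives $\kappa(\hth)\to\kappa(Z,c,0)=\kappa_\infty$.

(b) Write a feature vector as $x=(x^{(1)},x^\perp)\in\R\times\R^{p-1}$, and split $\theta$ in the same way. Let $x^{(1)}\sim{\sf N}(0,1)$, $y=Vx^{(1)}+w_1$ and $z=y-\rho x^{(1)}\sim{\sf N}(0,s^2)$. For $\gamma\in\R^{p-1}$ put
\[
x^\perp=\widetilde x+\gamma z/s^2,
\]
with $\widetilde x$ an independent standard Gaussian vector. Draw $\gamma\sim{\sf N}(0,Ms^2I/n)$ with $M=(n/p)^{1/4}$. Then $\|\gamma\|_2^2=o_\Prob(\sqrt{p/n})$. Given $\gamma$, the pair $(x,y)$ is jointly Gaussian. Its parameters $(\Sigma,\theta_0,\sigma)$ are within $O(\|\gamma\|_2)$ of their values at $\gamma=0$, so the assumptions hold.

Take $\rho'=\|\hth\|_2$. The formula for $\theta^*$ gives $\theta^*=(\rho',0)+O(\|\gamma\|_2)$ and $1+\lambda=V/\rho'+O(\|\gamma\|_2)$. The last $p-1$ coordinates of the equation $\E\,x(y-\ip x{\theta^*})=\lambda\theta^*$ read
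\[
(1+\lambda)\,\theta^{*\perp}=\gamma\,\E\, z(y-\ip x{\theta^*})/s^2 .
\]
Thus $\theta^{*\perp}=\beta\gamma+O(\|\gamma\|_2^2)$, where $\beta$ is a function of $\rho'$ alone and tends to $\rho/V$.

Given the data, $\gamma$ is Gaussian with covariance
\[
\Big(\frac n{Ms^2}+\frac{\sum_iz_i^2}{s^4}\Big)^{-1}I=(1+o_\Prob(1))\,\frac{s^2}nI .
\]
Both $\hth$ and $\beta$ are determined by the data, and $p\to\infty$. So $\|\hth^\perp-\beta\gamma\|_2^2\ge(1-o_\Prob(1))\beta^2s^2p/n$. By \eqref{eq:quad},
\[
\Gap(\hth)\ge\Big(\frac V\rho-o_\Prob(1)\Big)\|\hth-\theta^*\|_2^2\ge(1-o_\Prob(1))\,\frac{\rho s^2}V\cdot\frac pn .
\]
This proves (b).\qed

\begin{thebibliography}{NVKM21}
\small
\bibitem[Ada08]{Ada08} R. Adamczak, \emph{A tail inequality for suprema of unbounded empirical processes with applications to Markov chains}, Electron. J. Probab. 13 (2008).
\bibitem[BBEY13]{BBEY13} D. Bean, P. Bickel, N. El Karoui, and B. Yu, \emph{Optimal M-estimation in high-dimensional regression}, Proc. Natl. Acad. Sci. 110 (2013).
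\bibitem[Cha14]{Cha14} S. Chatterjee, \emph{A new perspective on least squares under convex constraint}, Ann. Statist. 42 (2014).
\bibitem[CS10]{CS10} M. Cule and R. Samworth, \emph{Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density}, Electron. J. Stat. 4 (2010).
\bibitem[DM16]{DM16} D. Donoho and A. Montanari, \emph{High dimensional robust M-estimation: asymptotic variance via approximate message passing}, Probab. Theory Related Fields 166 (2016).
\bibitem[DS23]{DS23} E. Dohmatob and M. Scetbon, \emph{Robust linear regression: phase-transitions and precise tradeoffs for general norms}, arXiv:2308.00556.
\bibitem[GJ95]{GJ95} P. Goldberg and M. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995).
\bibitem[Gor88]{Gor88} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, Springer, 1988.
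\bibitem[Han23]{Han23} Q. Han, \emph{Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions}, Ann. Statist. 51 (2023).
\bibitem[HJ24]{HJ24} H. Hassani and A. Javanmard, \emph{The curse of overparametrization in adversarial training}, Ann. Statist. 52 (2024).
\bibitem[HL56]{HL56} J. Hodges and E. Lehmann, \emph{The efficiency of some nonparametric competitors of the $t$-test}, Ann. Math. Statist. 27 (1956).
\bibitem[JS22]{JS22} A. Javanmard and M. Soltanolkotabi, \emph{Precise statistical analysis of classification accuracies for adversarial training}, Ann. Statist. 50 (2022).
\bibitem[JSH20]{JSH20} A. Javanmard, M. Soltanolkotabi, and H. Hassani, \emph{Precise tradeoffs in adversarial training for linear regression}, COLT 2020, arXiv:2002.10477.
\bibitem[MMS18]{MMS18} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR 2018.
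\bibitem[NVKM21]{NVKM21} P. Nakkiran, P. Venkat, S. Kakade, and T. Ma, \emph{Optimal regularization can mitigate double descent}, ICLR 2021.
\bibitem[PD23]{PD23} P. Patil and J.-H. Du, \emph{Generalized equivalences between subsampling and ridge regularization}, NeurIPS 2023.
\bibitem[Pen26]{Pen26} J. Peng, \emph{On optimality of adversarial training for shallow ReLU networks in regression}, arXiv:2612.32116.
\bibitem[Pis86]{Pis86} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem[RZBS23]{RZBS23} A. Ribeiro, D. Zachariah, F. Bach, and T. Sch\"on, \emph{Regularization properties of adversarially-trained linear regression}, NeurIPS 2023.
\bibitem[Sab26]{Sab26} F. Sabelli, \emph{Homogenization of $\ell_2$-adversarial training in high-dimensions: exact dynamics under stochastic gradient descent}, arXiv:2607.00207.
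\bibitem[SVR26]{SVR26} E. Stefansson, D. V\"avinggren, and A. Ribeiro, \emph{Distributionally robust linear regression through the lens of adversarial training}, arXiv:2609.39449.
\bibitem[TAH18]{TAH18} C. Thrampoulidis, E. Abbasi, and B. Hassibi, \emph{Precise error analysis of regularized M-estimators in high dimensions}, IEEE Trans. Inform. Theory 64 (2018).
\bibitem[TOH15]{TOH15} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT 2015.
\bibitem[vdVW96]{vdVW96} A. van der Vaart and J. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem[XH24]{XH24} Y. Xie and X. Huo, \emph{High-dimensional (group) adversarial training in linear regression}, NeurIPS 2024.
\bibitem[XZC21]{XZC21} Y. Xing, R. Zhang, and G. Cheng, \emph{Adversarially robust estimate and risk analysis in linear regression}, AISTATS 2021.
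\bibitem[ZYJ19]{ZYJ19} H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, and M. Jordan, \emph{Theoretically principled trade-off between robustness and accuracy}, ICML 2019.
\end{thebibliography}

\appendix

\section{Proofs of the scalar lemmas}

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

By scaling and taking limits, we may assume $\E Z^2=1$, $c>0$ and $0<b<\infty$. Then $\psi=\psi_{c,b}$ is a positive combination of the identity and a function $\pi_t(z)=\sgn(z)\min\{|z|,t\}$. The inequality $\E\psi'\ge\sqrt{\kappa_{\min}}\,(\E\psi^2)^{1/2}$ holds for the identity. By the triangle inequality, it is preserved under positive combinations. So the lower bounds reduce to
\begin{equation}\label{eq:huber}
P(t)^2\ge\kappa_{\min}Q(t),\qquad P(t)=\Prob(|Z|\le t),\quad Q(t)=\E\pi_t(Z)^2 .
\end{equation}
Write $B=\E[Z^2;|Z|\le t]$, so that $Q=B+t^2(1-P)$.

\emph{Gaussian case.} Integration by parts gives $\E\psi'=\E Z\psi\le(\E\psi^2)^{1/2}$. The inequality is strict because $\psi$ is not linear. For the lower bound, let $M=\E[|Z|\mid|Z|>t]\ge t$. Then
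\[
P=\E Z\pi_t(Z)=B+tM(1-P),\qquad P'=M(1-P),\qquad Q'=2t(1-P).
\]
So $(P^2/Q)'$ has the sign of $MQ-tP=(M-t)B\ge0$. As $t\to0$, $P^2/Q\to(\E|Z|)^2=2/\pi$. This proves \eqref{eq:huber}.

\emph{Log-concave case.} The density of $|Z|$ is nonincreasing, so it is at most $P/t$ beyond $t$. The second moment of the mass beyond $t$ is smallest when that mass is uniform on $[t,t/P]$. Hence $1\ge B+t^2(P^{-2}-P)/3$. Since $0\le B\le t^2P$,
\[
3P^2-Q\ge t^2P(1-P^2)-(1-3P^2)B\ge0 .
\]
This is \eqref{eq:huber} with $\kappa_{\min}=1/3$.

For the upper bound, let $\bar F(z)=\Prob(|Z|>z)$. The hazard rate $-\bar F'/\bar F$ is nondecreasing by log-concavity, and $\psi'$ is nonincreasing on $(0,\infty)$. Apply Chebyshev's association inequality under the probability measure $\bar F(z)\,dz/\E|Z|$. It gives $\E\psi'(Z)\le\E|\psi(Z)|/\E|Z|$. With the increasing function $2z$ in place of $\psi'$, the inequality is reversed and gives $2\E|Z|\ge1/\E|Z|$. Therefore $\kappa\le1/(\E|Z|)^2\le2$.\qed

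\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

Suppose there is a sequence of counterexamples with $\zeta\to0$. Then $c>0$ along it. Symmetric log-concave laws of unit variance have uniformly exponential tails. Weak convergence of such laws implies convergence of all moments, and uniform convergence of the densities near the origin; see \cite{CS10}. We may therefore assume that $Z$ and $\widetilde Z$ converge in this sense to the same symmetric log-concave $Z_*$ of unit variance.

Write $r_b(z)=q\sgn(z)(|z|-t)_+$ with $(q,t)=(1/(1+b),bc)\in[0,1]\times[0,\infty]$. Define $(\widetilde q,\widetilde t)$ from $\widetilde b$ in the same way, and let $\mu=c/(1+c)$. Pass to a subsequence along which all these parameters converge and the order of $b$ and $\widetilde b$ is constant. Mark limits by a star, and call the limiting functions $r_*$ and $\widetilde r_*$. By \eqref{eq:rb},
\[
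\frac{H_Z(b)-c^2}{1+c}=\E\big[(1-\mu)r_b(Z)^2+2\mu|r_b(Z)|\big].
\]
By hypothesis, this has the same limit for $b$ and $\widetilde b$. The limiting integrand is strictly increasing in $|r|$, and $|r_*|$ and $|\widetilde r_*|$ are ordered pointwise. Hence $r_*=\widetilde r_*$ on the support of $Z_*$, which is an interval around zero.

Suppose $(q_*,t_*)\ne(1,0)$. Then $r_*$ is not the identity on that interval, and eventually $b,\widetilde b>0$. By \eqref{eq:rb}, we may replace $\psi_{c,b}(z)$ by $z-r_b(z)$ in \eqref{eq:kappa}. Since $\E r_b'(Z)=q\,\Prob(|Z|>t)$, both efficiencies converge to
\[
\frac{(1-\E r_*'(Z_*))^2}{\E(Z_*-r_*(Z_*))^2}.
\]

Suppose $(q_*,t_*)=(1,0)$. Then also $(\widetilde q_*,\widetilde t_*)=(1,0)$. We have $\psi_{c,b}(z)/(1+c)=(1-\mu)z+\mu\,\pi_t(z)/t$, where $\pi_t/t$ is read as $\sgn$ at $t=0$. So both efficiencies converge to
\[
\frac{\big(1-\mu_*+2\mu_*f_{Z_*}(0)\big)^2}{\E\big((1-\mu_*)|Z_*|+\mu_*\big)^2}.
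\]
In both cases their difference tends to zero, a contradiction.\qed

\end{document}
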